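# Semidefinite Kikuchi Relaxation for Bounded-Degree Binary Markov Random Fields: Asymptotic Exactness up to a Sharp Spectral Threshold

Claude

*Autonomous unpublished manuscript*

***Abstract*—A convex relaxation of the marginalization problem combines an upper bound on the entropy with an outer bound on the marginal polytope. Wainwright and Jordan paired a Gaussian entropy bound with a single semidefinite constraint, and asked how semidefinite constraints would behave alongside a convexified Kikuchi entropy. We answer this question for binary pairwise Markov random fields of bounded degree, in terms of the spectral width of the coupling matrix. If the width is at most one, the combination is asymptotically exact: its log partition error per node tends to zero as the radius $r$ of the regions grows, uniformly in the graph and the external fields. If the width is bounded away from one, this error and the mean-squared error of the node marginals are both $O(e^{-c\sqrt r})$. The semidefinite constraint cannot be replaced by the exact marginal polytope of the graph. With that replacement, the error per node stays bounded away from zero on models of arbitrarily small width and large constant degree. Finally, for every width above one, there are bounded-degree models on which even a linear number of levels of semidefinite constraints leaves a linear error.**

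***Index Terms*—Approximate inference, Kikuchi approximation, marginal polytope, Markov random field, semidefinite constraint.**

## I. Introduction

Estimating a signal under a Markov random field (MRF) prior requires marginal probabilities, which are generally intractable on graphs with cycles. Variational methods express the marginals as the solution of a convex problem and then relax that problem [1], [2]. A relaxation involves two choices: a concave upper bound on the entropy, and a convex outer bound on the set of realizable marginals.

The log-determinant relaxation of Wainwright and Jordan [1] uses a Gaussian entropy bound and requires one moment matrix to be positive semidefinite. The entropy bound limits its accuracy. For $n$ independent unbiased variables it overestimates the log partition function by $\frac n2\log(\pi e/6)\approx0.176n$, whatever outer bound is used (see also [3]). The paper [1] closes by asking how the two choices interact and, in particular, what semidefinite constraints contribute to *convexified Bethe/Kikuchi* entropies. These entropies include the tree-reweighted bound [4] and the conditional entropy decompositions of Globerson and Jaakkola [5].

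Sontag and Jaakkola [6] studied tighter outer bounds experimentally. Risteski [7] and Jain *et al.* [8] proved guarantees for convex hierarchies in dense and mean-field regimes, but these do not give a vanishing error per node on general sparse graphs. On sparse graphs, local conditional probabilities are known to be accurate under strong spatial mixing [9], [10]. For general graphs of degree $\Delta$, this requires couplings of order $1/\Delta$.

We show that the constraint of [1] takes Kikuchi relaxations well beyond that range. The relevant parameter is the *spectral width*, the difference between the largest and smallest eigenvalues of the coupling matrix. A width below one permits frustrated couplings of order $1/\sqrt\Delta$. For binary models of bounded degree we prove three results.

1. With one semidefinite constraint, a fixed sequence of convexified Kikuchi entropies is asymptotically exact for width at most one (Theorem 1 and Corollary 1).
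2. With the exact marginal polytope of the graph in place of that constraint, no convexified Kikuchi entropies with bounded regions are asymptotically exact. This holds at arbitrarily small width, for a large enough degree (Theorem 2).
3. At any width above one, and for a large enough degree, higher order semidefinite constraints do not restore exactness (Theorem 3).

The first two results are compatible because the constraint of [1] is posed on the complete graph. It restricts the correlations of distant pairs of nodes. These correlations do not enter the energy, but they affect the Kikuchi entropy.

The spectral condition itself is well known. Bauerschmidt and Bodineau [11] and Eldan *et al.* [12] proved functional inequalities under it, which lead to randomized inference algorithms. Montanari and Ren [13] recently showed that the free energy of sparse models is a local quantity under a spectral condition. Conditional hardness results above width one appear in [14], [15]. These works concern genuine distributions. A relaxation also optimizes over locally consistent marginals that come from no distribution, and our main task is to control those. We know of no earlier result showing that a semidefinite constraint closes the gap of a Kikuchi bound.

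Section II defines the relaxation. Section III proves its asymptotic exactness, and Section IV gives the two lower bounds. Section V discusses what remains open. Two technical proofs are in the Appendix.

## II. Background and Problem Setup

### A. Binary Models and Spectral Width

Let $G=(V,E)$ be a graph with $n$ nodes. For $x\in\{-1,+1\}^n$, a vector $h\in\mathbb R^n$ and a symmetric matrix $J$, define

$$F_{h,J}(x):=\langle h,x\rangle+\tfrac12x^TJx,\qquad A(h,J):=\log\sum_xe^{F_{h,J}(x)}.$$

The associated distribution is $p(x;h,J)=\exp\{F_{h,J}(x)-A(h,J)\}$. It attains the maximum in the variational principle

$$A(h,J)=\max_p\{\mathbb E_pF_{h,J}+H(p)\}.\tag{1}$$

A *model on $G$* is a pair $\theta=(h,J)$ with $J_{su}=0$ unless $(s,u)\in E$. The *marginal polytope* $\mathrm{MARG}(G)$ is the set of node means and edge moments realized by some distribution.

Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $J$. The *width* of the model is $\lambda_1-\lambda_n$. Since $J$ has zero trace, its operator norm is at most its width. A model of degree at most $\Delta$ and width at most one therefore has absolute row sums at most $\sqrt\Delta$.

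We use the following consequence of the Poincaré inequality of [12], applied to linear functions. For $X\sim p(\cdot;h,W)$, with $h$ arbitrary,

$$0\preceq W\preceq\kappa I,\ \ \kappa<1\quad\Longrightarrow\quad\operatorname{cov}(X)\preceq(1-\kappa)^{-1}I.\tag{2}$$

### B. Local Marginals and Convexified Kikuchi Entropies

Let $N_r(s)$ be the ball of radius $r\geq1$ around $s$. The set $\mathrm{LOCAL}_r(G)$ consists of the families $\tau=(\tau_s)$ in which $\tau_s$ is a distribution on $\{-1,+1\}^{N_r(s)}$ and any two members agree on their common variables.

Each such $\tau$ defines a linear functional $\widetilde{\mathbb E}$ on all functions of $x$. A monomial whose variables lie in some ball $N_r(s)$ is assigned its mean under $\tau_s$, and every other monomial is assigned zero. This functional need not be positive, but it agrees with $\tau_s$ on functions of $x_{N_r(s)}$. Hence we have the following rule.

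*Locality rule:* $\widetilde{\mathbb E}$ preserves every identity, and it preserves every inequality whose two sides depend only on the variables in one ball of radius $r$.

A *convexified Kikuchi entropy of order $j$* is a nonnegative combination of conditional entropies $H(X_s\mid X_S)$, with $s\notin S$ and $|S|<j$, that is at least $H(X)$ for every random vector $X$. It is a concave and nonnegative function of the local marginals. Our upper bound uses the particular choice

$$H_r(\tau):=\sum_{s\in V}\int_0^1\mathsf E_p\,H_\tau\big(X_s\mid X_{S\cap N_r(s)\setminus\{s\}}\big)\,dp,\tag{3}$$

where $\mathsf E_p$ averages over a set $S$ that contains each node independently with probability $p$.

To see that (3) bounds the entropy, order the nodes by independent uniform times, apply the chain rule, and drop the conditioning variables outside each ball. Thus (3) is an average of the decompositions in [5]. It is a finite-radius form of the percolative entropy studied in [9].

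### C. The Relaxation

Given $\tau$, set $\mu_s=\widetilde{\mathbb E}x_s$. We require that there be a symmetric matrix $M$, with $M_{su}=\widetilde{\mathbb E}x_sx_u$ whenever $u\in N_r(s)$, such that

$$\begin{bmatrix}1&\mu^T\\ \mu&M\end{bmatrix}+\frac13\operatorname{blkdiag}[0,I_n]\succeq0.\tag{4}$$

This is the weakened constraint of [1, Sec. IV-D], written for spin variables. It is equivalent to $M-\mu\mu^T\succeq-\frac13I$. The *semidefinite Kikuchi relaxation* is

$$A_r(\theta):=\max\big\{\widetilde{\mathbb E}F_{h,J}+H_r(\tau)\ :\ \tau\in\mathrm{LOCAL}_r(G)\text{ satisfies (4)}\big\}.\tag{5}$$

By (1), $A_r(\theta)\ge A(\theta)$ for every model. Neither the entropy nor the constraint set depends on $\theta$. For fixed $\Delta$ and $r$, problem (5) is a convex program of polynomial size. All our results remain true if the term $\frac13\operatorname{blkdiag}[0,I_n]$ is removed.

## III. Asymptotic Exactness

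Under local marginals, $J$ can behave as though its largest eigenvalue were as large as its row sums. We remove these spurious eigenvalues by replacing $J$ with a polynomial in $J$. We then show that the Kikuchi bound is accurate for the modified model. Constraint (4) is used only once, to justify the replacement.

Throughout this section, fix $\delta\in(0,1)$ and $K\ge1$, and assume that $\sum_u|J_{su}|\le K$ for every $s$. Let $\nu$ be the number of eigenvalues of $J$ smaller than $\lambda_1-1+\delta$. Thus $\nu=0$ when the width is at most $1-\delta$. The positive constants $C$ and $c$ depend only on $(\delta,K)$ and may change from line to line.

### A. Clipping the Spectrum

Set $\kappa:=1-\delta/3$ and $J_0:=J+(1-2\delta/3-\lambda_1)I$. Since $0\le\lambda_1\le K$, the absolute row sums of $J_0$ are at most $2K$. Its eigenvalues are at most $1-2\delta/3$, and all but $\nu$ of them are at least $\delta/3$.

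**Lemma 1:** *For every $k\ge C$, there is a polynomial $\phi$ of degree at most $k$ such that*

- *$0\le\phi(z)\le\kappa$ on $[-2K,2K]$;*
- *$\phi(z)\ge z$ on $[-2K,1-2\delta/3]$;*
- *$\phi(z)\le z+Ce^{-ck}$ on $[\delta/3,1-2\delta/3]$.*

The proof is in Appendix A. Polynomials that separate true from spurious eigenvalues also serve as semidefinite certificates in community detection [16].

Take $k:=\lfloor\sqrt{r/3}\rfloor$, and assume for now that $r$ is large enough for Lemma 1 to apply. Then $r\ge2k^2+1$. Define $W:=\phi(J_0)$ and $R:=W-J_0$. Both matrices vanish on pairs of nodes at distance more than $k$, and

$$0\preceq W\preceq\kappa I,\qquad R\succeq0,\qquad\operatorname{tr}R\le C(ne^{-ck}+\nu).\tag{6}$$

The next lemma shows that the bounds on $W$ persist under every family of local marginals. Say that a vector of functions $f=(f_s(x))_{s\in V}$ has *radius $\rho$* if each $f_s$ depends only on $x_{N_\rho(s)}$. Fix $\tau\in\mathrm{LOCAL}_r(G)$. Let $\mathcal H$ be the Hilbert space of vectors of radius $r-1$, modulo null vectors, with inner product

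$$\langle f,f'\rangle_\tau:=\sum_s\widetilde{\mathbb E}[f_sf_s'].$$

**Lemma 2:** *There is a self-adjoint operator $\widetilde W$ on $\mathcal H$, with $0\preceq\widetilde W\preceq\kappa I$, such that $\widetilde Wf=Wf$ for every $f$ of radius $r-1-k$.*

*Proof:* Consider the symmetric bilinear form $\sum_{s,u}(J_0)_{su}\widetilde{\mathbb E}[f_sf'_u]$. If $(J_0)_{su}\ne0$, then $f_s$ and $f_u'$ both depend only on $x_{N_r(s)}$, so the Cauchy–Schwarz inequality applies to that term. By the row sum bound, the form is at most $2K\|f\|_\tau\|f'\|_\tau$ in absolute value. It is therefore represented by a self-adjoint operator $\widetilde J$ on $\mathcal H$ with spectrum in $[-2K,2K]$.

If $f$ has radius $r-2$, then $J_0f\in\mathcal H$, and so $\widetilde Jf=J_0f$. Each multiplication by $J_0$ increases the radius by at most one. Hence $\widetilde W:=\phi(\widetilde J)$ has the stated properties. □

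### B. A Local Surrogate for the Log Partition Function

Let $(B_t)_{0\le t\le1}$ be a standard Brownian motion in $\mathbb R^n$. Write $\mathbb E$ for its expectation and $\mathbb E_t$ for conditional expectation given its path up to time $t$. Set $Z:=W^{1/2}B_1$ and $\ell(y):=\log(2\cosh y)$. A Gaussian integration, as in [11], gives

$$A(g,W)=\log\mathbb E\exp\sum_s\ell(g_s+Z_s)\qquad\text{for all }g\in\mathbb R^n.$$

We approximate this quantity by iterating the optimality condition in the variational formula of Boué and Dupuis [17]. On random vectors, define the self-adjoint operators

$$T_t:=W\int_t^1\mathbb E_{t'}\,dt',\qquad T:=T_0.$$

Starting from $m^{(-1)}=0$, define

$$Y^{(j)}:=g+Z+Tm^{(j-1)},\qquad m^{(j)}:=\tanh Y^{(j)},\qquad j=0,\dots,k,\tag{7}$$

where $\tanh$ acts on each coordinate. Our surrogates for the log partition function and the means are

$$\widehat A(g):=\mathbb E\Big[\sum_s\ell(Y_s^{(k)})-\tfrac12\langle m^{(k-1)},Tm^{(k-1)}\rangle\Big],\qquad\widehat m(g):=\mathbb E\,m^{(k)}.$$

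For a Lipschitz function $\Phi$ and a bounded adapted drift $v$, Girsanov's theorem and Jensen's inequality give

$$\log\mathbb Ee^{\Phi(B_1)}\ge\mathbb E\Big[\Phi\Big(B_1+\int_0^1v_t\,dt\Big)-\frac12\int_0^1\|v_t\|^2dt\Big].$$

Choosing $v_t=W^{1/2}\mathbb E_tm^{(k-1)}$ shows that

$$\widehat A(g)\le A(g,W).\tag{8}$$

Write $\partial_s$ for differentiation in $g_s$. The exact means satisfy $\partial_sA=\mu_s$ and $\partial_s\mu_s=1-\mu_s^2$. We measure the failure of these identities for the surrogates by

$$\varepsilon_s(g):=\big|\partial_s\widehat A-\widehat m_s\big|+\big|\partial_s\widehat m_s-1+\widehat m_s^2\big|.\tag{9}$$

By induction, $Y_s^{(j)}$ and $m_s^{(j)}$ depend on $g$ only through $N_{jk}(s)$. It follows that $\partial_s\widehat A$ and $\varepsilon_s$ depend on $g$ only through $N_{2k^2}(s)\subseteq N_r(s)$.

**Lemma 3:** *Let $\tau\in\mathrm{LOCAL}_r(G)$, and let each $g_s$ be an arbitrary function of $x_s$. Then*

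$$\sum_s\widetilde{\mathbb E}\,\varepsilon_s(g)\le Ck\kappa^kn,\tag{10}$$

$$\widetilde{\mathbb E}\big[\langle g,x\rangle+\tfrac12x^TWx\big]\le\widetilde{\mathbb E}\widehat A(g)+2\kappa^kn.\tag{11}$$

The proof is in Appendix B.

### C. Kikuchi Bound for the Clipped Model

We now reveal the variables in random order. Each increment of $\widehat A$ is nearly the logarithm of a local conditional probability, which lets us compare $\widehat A$ with the entropy (3).

**Lemma 4:** *For every $h\in\mathbb R^n$ and every $\tau\in\mathrm{LOCAL}_r(G)$,*

$$\widetilde{\mathbb E}F_{h,W}+H_r(\tau)\le A(h,W)+Cne^{-ck}.$$

*Proof:* Define $\eta$ and $\Lambda$ by $\eta=e^{-2\Lambda}=\kappa^{k/3}$. For $p\in[0,1-\eta]$, label the nodes independently as follows.

- With probability $p$, node $s$ is *revealed*, and $g_s=h_s+\Lambda x_s$.
- With probability $\eta$, it is *scrambled*, and $g_s=h_s+U_s$, where the $U_s$ are independent and uniform on $[-\Lambda,\Lambda]$.
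- Otherwise, $g_s=h_s$.

Let $S$ be the revealed set, and let $\mathsf E_p$ now average over the labels and the $U_s$. Lemma 3 applies to each outcome. Define

$$\Psi(p):=\mathsf E_p\widetilde{\mathbb E}\big[\widehat A(g)-\langle g-h,x\rangle\big].$$

At $p=0$, the vector $g$ does not depend on $x$ and has mean $h$. Moreover, $A(\cdot,W)$ is 1-Lipschitz in each coordinate. Using (8) at $p=0$ and (11) at $p=1-\eta$, we obtain

$$\Psi(0)\le A(h,W)+\eta\Lambda n,\qquad\Psi(1-\eta)\ge\widetilde{\mathbb E}F_{h,W}-2\kappa^kn.\tag{12}$$

Let $g^{s,z}$ be the vector $g$ with coordinate $s$ reset to $h_s+z$. Differentiating the product measure of the labels gives

$$\Psi'(p)=\sum_s\mathsf E_p\widetilde{\mathbb E}\big[\widehat A(g^{s,\Lambda x_s})-\widehat A(g^{s,0})-\Lambda\big].\tag{13}$$

To bound one term, set

$$b_s:=\operatorname{artanh}\widehat m_s(g^{s,0}),\qquad I_s:=\int_{-\Lambda}^{\Lambda}\varepsilon_s(g^{s,z})\,dz.$$

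The function $d(z):=\widehat m_s(g^{s,z})-\tanh(b_s+z)$ satisfies $d(0)=0$ and $|d'(z)|\le2|d(z)|+\varepsilon_s(g^{s,z})$. By Grönwall's inequality, $|d|\le e^{2\Lambda}I_s$ on $[-\Lambda,\Lambda]$. Integrating $\partial_s\widehat A$ therefore gives

$$\widehat A(g^{s,\Lambda x_s})-\widehat A(g^{s,0})\le\log\frac{\cosh(b_s+\Lambda x_s)}{\cosh b_s}+(1+\Lambda e^{2\Lambda})I_s.$$

The numbers

$$\pi_s(y):=\frac{\cosh(b_s+\Lambda y)}{2\cosh b_s\cosh\Lambda},\qquad y=\pm1,$$

sum to one, and $\log(2\cosh\Lambda)-\Lambda\le e^{-2\Lambda}$. Hence the bracket in (13) is at most

$$\log\pi_s(x_s)+e^{-2\Lambda}+(1+\Lambda e^{2\Lambda})I_s.\tag{14}$$

Both sides of this inequality depend only on $x_{N_r(s)}$, so the locality rule applies.

For fixed labels and $U$, the distribution $\pi_s$ depends on $x$ only through $S\cap N_r(s)\setminus\{s\}$. Nonnegativity of relative entropy under $\tau_s$ gives

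$$\widetilde{\mathbb E}\log\pi_s(x_s)\le-H_\tau\big(X_s\mid X_{S\cap N_r(s)\setminus\{s\}}\big).$$

The scrambled nodes control the last term of (14). By (10),

$$\sum_s\mathsf E_p\widetilde{\mathbb E}I_s=\frac{2\Lambda}\eta\sum_s\mathsf E_p\big[\mathbf 1\{s\text{ scrambled}\}\,\widetilde{\mathbb E}\varepsilon_s(g)\big]\le\frac{2\Lambda}\eta\,Ck\kappa^kn.$$

Now integrate (13) over $[0,1-\eta]$. The omitted range of $p$ contributes at most $\eta n\log2$ to (3). Since $\Lambda\le Ck$, we find that

$$\Psi(1-\eta)-\Psi(0)\le-H_r(\tau)+Ck^3\kappa^{k/3}n.$$

Together with (12), this proves the lemma. □

### D. Accuracy of the Relaxation

It remains to pass from $W$ back to $J$.

**Theorem 1:** *Let $\theta=(h,J)$ be a model on any graph, with absolute row sums at most $K$. Suppose that $J$ has $\nu$ eigenvalues smaller than $\lambda_1-1+\delta$. Then, for every $r\ge1$,*

$$A(\theta)\le A_r(\theta)\le A(\theta)+C\big(ne^{-c\sqrt r}+\nu\big),\tag{15}$$

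*where $C,c>0$ depend only on $\delta$ and $K$.*

*Proof:* Since $H_r(\tau)\le\sum_sH_\tau(X_s)$, both $A$ and $A_r$ lie within $Kn/2$ of $\sum_s\ell(h_s)$. We may therefore assume that $r$ is large. We may also replace $J$ by $J_0$, which adds the same constant to $A$ and $A_r$.

For every $z\in\mathbb R^n$, we have the identity

$$F_{h,J_0}(x)+\tfrac12(x-z)^TR(x-z)=F_{h-Rz,W}(x)+\tfrac12z^TRz.\tag{16}$$

Let $\tau$ be feasible for (5). The matrix $R$ is positive semidefinite and is supported on pairs at distance at most $r$. Constraint (4) thus implies

$$\widetilde{\mathbb E}(x-z)^TR(x-z)=\operatorname{tr}\big(R(M-\mu\mu^T)\big)+(\mu-z)^TR(\mu-z)\ge-\tfrac13\operatorname{tr}R.$$

Combining this with (16) and Lemma 4 gives

$$\widetilde{\mathbb E}F_{h,J_0}+H_r(\tau)\le A(h-Rz,W)+\tfrac12z^TRz+\tfrac16\operatorname{tr}R+Cne^{-ck}.\tag{17}$$

By Brouwer's theorem, we can choose $z\in[-1,1]^n$ equal to the mean of $p(\cdot;h-Rz,W)$. (A similar tilt is used for negative outlying eigenvalues in [18].) Substitute this distribution into (1). By (16) and (2),

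$$A(h,J_0)\ge A(h-Rz,W)+\tfrac12z^TRz-\frac{\operatorname{tr}R}{2(1-\kappa)}.\tag{18}$$

Subtracting (18) from (17) and using (6) proves (15). □

**Corollary 1:** *Consider models of degree at most $\Delta$, with arbitrary $n$ and $h$.*

*(a) Over models of width at most one, $\sup\,(A_r-A)/n\to0$ as $r\to\infty$.*

*(b) If the width is at most $1-\delta$, then the means $\widehat\mu$ of any optimizer of (5) and the exact means $\mu^*$ satisfy*

$$\frac1n\|\widehat\mu-\mu^*\|^2\le Ce^{-c\sqrt r},$$

*where $C,c>0$ depend only on $\delta$ and $\Delta$.*

*Proof:* Take $K=\sqrt\Delta$. For (a), multiplying $J$ by $1-\delta$ changes each of $A$ and $A_r$ by at most $\delta Kn/2$. Apply Theorem 1 with $\nu=0$, let $r\to\infty$, and then let $\delta\to0$.

For (b), set $\epsilon=Ce^{-c\sqrt r}$. For every $v\in\mathbb R^n$,

$$A(h,J)+\langle v,\widehat\mu\rangle\le A_r(h+v,J)\le A(h+v,J)+\epsilon n\le A(h,J)+\langle v,\mu^*\rangle+\frac{\|v\|^2}{2\delta}+\epsilon n.$$

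The last step uses (2) for $J-\lambda_nI$, since the Hessian of $A$ in $h$ is the covariance. Taking $v=\delta(\widehat\mu-\mu^*)$ gives $\|\widehat\mu-\mu^*\|^2\le2\epsilon n/\delta$. □

In the denoising problem of [1], the observations change only $h$. For a prior of bounded degree and width at most $1-\delta$, part (b) therefore controls the posterior marginals for every observation and every signal-to-noise ratio.

The term $\nu$ in (15) accommodates repulsive models on expanders. Suppose that $J_{su}=-\beta<0$ on the edges of a nonbipartite $\Delta$-regular Ramanujan graph. Then $\nu\le1$ whenever $4\beta\sqrt{\Delta-1}\le1-\delta$. By comparison, tree uniqueness requires $(\Delta-1)\tanh\beta\le1$.

## IV. Lower Bounds

We now show that neither the long-range constraint nor the condition on the width can be dropped. Both results hold for every convexified Kikuchi entropy, even one chosen with knowledge of $\theta$.

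### A. The Marginal Polytope of the Graph Does Not Suffice

Let $\mathrm{SA}_j$ be the Sherali–Adams polytope of consistent distributions on *all* sets of at most $j$ nodes. Let $G^\rho$ be the graph that joins distinct nodes at distance at most $\rho$ in $G$.

**Theorem 2:** *Let $w\in(0,1]$ and $\Delta\ge(48/w)^2$. There is $c=c(w,\Delta)>0$ with the following property. For every $j\ge2$, there are arbitrarily large $\Delta$-regular models of width at most $w$ such that*

$$\max\big\{\widetilde{\mathbb E}F_{h,J}+\widehat H(\tau)\big\}\ge A(\theta)+c\,\Delta^{-2\rho}n$$

*for every $\rho\ge1$ and every convexified Kikuchi entropy $\widehat H$ of order $j$. The maximum is over those $\tau\in\mathrm{SA}_j$ whose moments on $G^\rho$ lie in $\mathrm{MARG}(G^\rho)$.*

The case $\rho=1$ shows that the exact marginal polytope of $G$ leaves an error per node that does not vanish as the regions grow. The case $\rho=r$, $j=2\Delta^r$ shows that the worst-case error per node of (5) cannot decay faster than exponentially in $r$.

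*Proof:* Choose an integer $L\ge1$ with $j(3/4)^L\le1/2$. Let $G$ be a bipartite $\Delta$-regular graph of girth greater than $j^2L$. Every bipartite $\Delta$-regular graph has a signed adjacency matrix $\sigma$ of operator norm at most $2\sqrt{\Delta-1}$ [19]. Take $h=0$ and $J=w\sigma/(4\sqrt\Delta)$. The width is at most $w$, and

$$A(\theta)\le n(\log2+1/4)\le n.$$

We first construct local marginals of high energy, using the Gaussian rounding idea of [20]. Set $\Sigma_{ss}=3/2$. For distinct nodes at distance at most $L$, let $\Sigma_{su}$ be the product of the numbers $\frac34\sigma_e$ along the unique shortest path. Set all other entries to zero.

Let $|S|\le j$. The shortest paths between those pairs in $S$ that are at distance at most $L$ have at most $j^2L$ edges in total, so they form a forest. The products of $\frac34\sigma_e$ along paths of this forest are the covariances of a unit-variance Gauss–Markov field. On $S$, that covariance matrix differs from $\Sigma_S-\frac12I$ by at most $(3/4)^L$ in each entry. Hence $\Sigma_S\succeq0$.

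Let $\tau^0_S$ be the law of the signs of an $\mathcal N(0,\Sigma_S)$ vector. These laws are consistent and have zero means. Their edge moments are $\frac2\pi\arcsin(\frac12)\sigma_e=\sigma_e/3$. Since $\widehat H\ge0$, the objective at $\tau^0$ is at least

$$\frac{w\sqrt\Delta}{24}\,n\ge2n\ge A(\theta)+n.$$

Let $\tau^*$ be the exact marginals, and set $\tau=(1-\alpha)\tau^*+\alpha\tau^0$. By concavity, the objective at $\tau$ is at least $A(\theta)+\alpha n$. It remains to choose $\alpha$ so that the moments of $\tau$ on $G^\rho$ are realizable. The means vanish, and a realizing distribution can be symmetrized. By convex separation, it thus suffices to prove $\widetilde{\mathbb E}Q\le\max_xQ(x)$ for every polynomial

$$Q(x)=\sum_{(s,u)\in E(G^\rho)}Q_{su}x_sx_u.$$

Write $\|Q\|_1$ for the sum of its absolute coefficients and $\mathbb E^*$ for the exact expectation. Then $\widetilde{\mathbb E}Q\le\mathbb E^*Q+2\alpha\|Q\|_1$.

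Under the exact distribution, each spin takes either value with conditional probability at least $\pi_0:=(1+e^{w\sqrt\Delta/2})^{-1}$ given the others. Put $a_s:=\sum_uQ_{su}x_u$. Resetting $x_s$ to the sign of $a_s$ increases $Q$ by $|a_s|-x_sa_s$, and

$$\mathbb E^*\big[|a_s|-x_sa_s\big]\ge2\pi_0\,\mathbb E^*|a_s|\ge4\pi_0^2\max_u|Q_{su}|.$$

The first inequality conditions on all spins except $x_s$. The second conditions on all spins except $x_u$.

The maximum degree $d$ of $G^\rho$ satisfies $d+1\le2\Delta^\rho$. Summed over all nodes, the expected gains are at least $8\pi_0^2\|Q\|_1/d$. Gains add over an independent set, and $G^\rho$ can be properly colored with $d+1$ colors. Resetting the best color class gives

$$\max_xQ(x)\ge\mathbb E^*Q+\frac{8\pi_0^2}{d(d+1)}\|Q\|_1\ge\mathbb E^*Q+2\pi_0^2\Delta^{-2\rho}\|Q\|_1.$$

We may therefore take $\alpha=\pi_0^2\Delta^{-2\rho}$. □

### B. Sharpness of the Spectral Threshold

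A *level-$j$ pseudo-expectation* is a linear functional on functions of the spins, with $\widetilde{\mathbb E}1=1$ and $\widetilde{\mathbb E}f^2\ge0$ for every polynomial $f$ of degree at most $j$. These are the higher order moment constraints of the Lasserre hierarchy. Such a functional defines an element of $\mathrm{SA}_j$ and satisfies (4).

**Theorem 3:** *For every $w>1$, there are $\Delta$, $c>0$ and arbitrarily large models of degree at most $\Delta$ and width at most $w$ with the following property. Some pseudo-expectation of level at least $cn$ satisfies*

$$\widetilde{\mathbb E}F_{h,J}+\widehat H\ge A(\theta)+cn$$

*for every convexified Kikuchi entropy $\widehat H$ of order at most $cn$. In particular, $A_r(\theta)\ge A(\theta)+cn$ for each fixed $r$ and all sufficiently large models in the family.*

*Proof:* We combine a known gap for parity equations with the Curie–Weiss block construction used for hardness in [15].

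Consider $\xi N_0$ independent uniformly random equations $y_ay_by_c=\pm1$ in $N_0$ spins, with $\xi$ fixed. Grigoriev [21] and Schoenebeck [22] proved that, with probability tending to one, some pseudo-expectation of level $\Omega(N_0)$ assigns every left side the value of its right side.

For large $\xi$, a union bound shows that with high probability every assignment violates at least a third of the equations. Delete each equation that contains a variable occurring more than $d_0$ times. The expected fraction deleted tends to zero as $d_0$ grows, uniformly in $N_0$. We thus obtain systems with bounded occurrences that retain the pseudo-expectation and in which every assignment violates $\Omega(N_0)$ equations.

For each remaining equation $y_ay_by_c=\epsilon$, introduce a new spin $y'$ and the penalty

$$(\epsilon y_a+y_b+y_c-1-2y')^2.$$

The penalty is at least four if the equation fails. If $y'$ is the majority of $\epsilon y_a,y_b,y_c$, the penalty equals $2(1-\epsilon y_ay_by_c)$. Extend the pseudo-expectation by this substitution, which divides its level by at most three.

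Let $Q$ be minus the sum of the penalties, written as a multilinear polynomial in all $N=\Theta(N_0)$ spins. It is quadratic, its nonconstant coefficients are bounded, and each variable occurs in boundedly many terms. For some $c_1>0$,

$$\widetilde{\mathbb E}Q=0,\qquad\max_{y\in\{-1,+1\}^N}Q(y)\le-c_1N.\tag{19}$$

Fix $\beta\in(1,w)$. Let $\mathsf h(z)$ be the entropy of a spin with mean $z$. The function $\psi(z):=\beta z^2/2+\mathsf h(z)$ has exactly two maximizers $\pm z_*$, with $0<z_*<1$. Replace each variable $y_i$ by a block of $b$ spins with average $\bar x_i$, so that $n=bN$. Define

$$F(x):=b\Big[\frac\beta2\sum_i\bar x_i^2+\gamma\,Q(\bar x/z_*)\Big].$$

Up to an additive constant, which affects both sides of the claim equally, this is a model with

$$J=\big(\beta I+\gamma z_*^{-2}\nabla^2Q\big)\otimes\frac{\mathbf 1\mathbf 1^T}b-\frac\beta bI.$$

Its degree is $O(b)$. For all sufficiently small $\gamma>0$, its width is at most $w$, regardless of $b$ and $N$.

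To define the pseudo-expectation, substitute $x_s=y_i\zeta_s$ for each node $s$ in block $i$, and average over independent spins $\zeta_s$ of mean $z_*$. This preserves the level. We have $\widetilde{\mathbb E}\bar x_i^2\ge z_*^2$, and multilinearity gives $\widetilde{\mathbb E}Q(\bar x/z_*)=0$.

Each conditional entropy in $\widehat H$ is at least $\mathsf h(z_*)$, as one sees by conditioning further on the relevant $y_i$. The coefficients of $\widehat H$ sum to at least $n$, because $\widehat H$ bounds the entropy of the uniform distribution. Therefore

$$\widetilde{\mathbb E}F+\widehat H\ge n\psi(z_*).\tag{20}$$

For the exact value, compare $z/z_*$ with the vector of signs of $z$. By (19), there is a constant $C_1$ such that

$$Q(z/z_*)\le-c_1N+C_1\sum_i\big||z_i|-z_*\big|\qquad\text{for }z\in[-1,1]^N.$$

Outside any neighborhood of $\pm z_*$, the function $\psi$ is bounded away from its maximum. We can thus fix $\gamma$ small enough that, for every scalar $z\in[-1,1]$,

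$$\psi(z)+\gamma C_1\big||z|-z_*\big|\le\psi(z_*)+\gamma c_1/2.$$

There are $(b+1)^N$ vectors $z$ of block averages, and each is attained by at most $\exp\{b\sum_i\mathsf h(z_i)\}$ configurations. Hence

$$\log\sum_xe^{F(x)}\le n\Big[\psi(z_*)-\frac{\gamma c_1}2+\frac{\log(b+1)}b\Big].$$

Choose the constant $b$ so that $\log(b+1)/b\le\gamma c_1/4$, and compare with (20). The level is $\Omega(N)=\Omega(n)$, so the claim holds for a small enough $c$. □

## V. Discussion

Corollary 1 and Theorem 3 show that relaxation (5) is asymptotically exact on models of width at most $w$, for every degree bound, if and only if $w\le1$. Up to this threshold, the weakened constraint of [1] already suffices. Beyond it, a linear number of levels of the semidefinite hierarchy does not. Theorem 2 shows how the two parts of a relaxation interact: a local entropy becomes accurate only when the outer bound restricts moments over a growing range.

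These results are asymptotic. The size of (5) can be doubly exponential in $r$, and we make no claim about its performance at small radii. The worst-case convergence rate below the threshold is bounded here only between $e^{-Cr}$ and $e^{-c\sqrt r}$. The threshold is also a worst case over all degrees, and it may be larger for a fixed degree or for random couplings. Finally, balls in a dense graph are too large to serve as regions. It is natural to ask whether an entropy that combines Kikuchi terms with a log-determinant term can achieve the same guarantee there.

## Appendix

### A. Proof of Lemma 1

Let $f(z)$ be the point of $[\delta/6,1-\delta/2]$ nearest to $z$. Define $f_1(z):=\mathbb Ef(z+\zeta)$, where $\zeta\sim\mathcal N(0,4K^2/k)$. Then $f_1$ takes values in the same interval. Set

$$\eta_1:=\mathbb E(|\zeta|-\delta/6)_+\le Ce^{-ck}.$$

We have $f_1(z)\ge z-\eta_1$ for $z\le1-2\delta/3$, and $f_1(z)\le z+\eta_1$ for $z\ge\delta/3$.

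As a Gaussian convolution of a function bounded by one, $f_1$ extends to an entire function with

$$|f_1(z)|\le\exp\{k(\operatorname{Im}z)^2/(8K^2)\}.$$

It is therefore bounded by $e^{k/2}$ in the Bernstein ellipse with foci $\pm2K$ and parameter two, whose semiminor axis is $3K/2$. A function that is analytic and bounded by $M_0$ in this ellipse is within $2M_02^{-k}$ of its degree-$k$ Chebyshev truncation on $[-2K,2K]$ [23, Thm. 8.2]. The truncation error is thus at most $\eta_2:=2(\sqrt e/2)^k$.

Let $\phi$ be the truncation plus $\eta_1+\eta_2$. All three properties hold once $\eta_1+2\eta_2\le\delta/6$. □

### B. Proof of Lemma 3

For vectors that also depend on the Brownian motion, put $\langle f,f'\rangle_\tau:=\sum_s\widetilde{\mathbb E}\mathbb E[f_sf'_s]$. The operator $\widetilde W$ of Lemma 2 commutes with the orthogonal projections $\mathbb E_t$. Thus $\widetilde W\int_0^1\mathbb E_t\,dt$ is self-adjoint with spectrum in $[0,\kappa]$. For every $f$ of radius $2k^2-k$, it follows that

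$$\|Tf\|_\tau\le\kappa\|f\|_\tau,\qquad\|Tf\|_\tau^2\le\langle f,Tf\rangle_\tau.\tag{21}$$

The vector $m^{(j)}$ has radius $jk$. Since $\tanh$ is 1-Lipschitz and $\|m^{(0)}\|_\tau\le\sqrt n$, the locality rule and (21) give

$$\|m^{(j)}-m^{(j-1)}\|_\tau\le\kappa^j\sqrt n,\qquad0\le j\le k.\tag{22}$$

*1) Proof of (11):* Write $v=m^{(k-1)}$ and $d=x-v$. Since $Tx=Wx$, we have $Y^{(k)}+Td=g+Z+Wx$. The bounds $\ell(y)\ge|y|$ and $\ell''\le1$ give, at each node,

$$x_s(g+Z+Wx)_s\le\ell(Y_s^{(k)})+m_s^{(k)}(Td)_s+\tfrac12(Td)_s^2.$$

Apply $\widetilde{\mathbb E}\mathbb E$ and sum over $s$. Then use the second inequality of (21) and the identity

$$\langle v,Td\rangle_\tau+\tfrac12\langle d,Td\rangle_\tau=\tfrac12\langle x,Tx\rangle_\tau-\tfrac12\langle v,Tv\rangle_\tau.$$

The result is

$$\widetilde{\mathbb E}\big[\langle g,x\rangle+\tfrac12x^TWx\big]\le\widetilde{\mathbb E}\widehat A(g)+\langle m^{(k)}-v,Td\rangle_\tau.$$

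Since $\|d\|_\tau\le2\sqrt n$, the last term is at most $2\kappa^kn$.

*2) The first term of (9):* Let $D_j$ be the diagonal matrix with entries $1-(m_s^{(j)})^2$. Define random matrices by

$$P_t^{(-1)}:=0,\qquad P_t^{(j)}:=D_j\big(I+T_tP_t^{(j-1)}\big),$$

where $T_t$ acts on each column. Differentiating (7) shows that $P_0^{(j)}$ is the Jacobian of $m^{(j)}$ with respect to $g$. Consequently,

$$\partial_s\widehat A-\widehat m_s=\mathbb E\big\langle T(m^{(k)}-m^{(k-1)}),\,P_0^{(k-1)}e_s\big\rangle,$$

where $e_s$ is a standard basis vector. Expanding the recursion and taking adjoints gives

$$\nabla\widehat A-\widehat m=\mathbb E\sum_{j=0}^{k-1}D_jTD_{j+1}T\cdots D_{k-1}T\big(m^{(k)}-m^{(k-1)}\big).$$

Every vector to which $T$ is applied here has radius $2k^2-k$, and each $D_j$ is a contraction for $\|\cdot\|_\tau$. By (21) and (22), the right side has norm at most $\kappa^k\sqrt n/(1-\kappa)$. The Cauchy–Schwarz inequality now gives

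$$\sum_s\widetilde{\mathbb E}\big|\partial_s\widehat A-\widehat m_s\big|\le C\kappa^kn.\tag{23}$$

*3) The second term of (9):* We prove an approximate form of the covariance evolution equation of stochastic localization [24]. Write $P_t=P_t^{(k)}$, and first hold $g$ fixed.

The Malliavin derivative $\mathbf D_t$ obeys the chain rule and satisfies $\mathbf D_t\mathbb E_{t'}=\mathbf 1\{t\le t'\}\mathbb E_{t'}\mathbf D_t$ [25, Ch. 1]. Induction in (7) gives $\mathbf D_tm^{(k)}=P_tW^{1/2}$. The Clark–Ocone formula, $\xi=\mathbb E\xi+\int_0^1\mathbb E_t[\mathbf D_t\xi]\,dB_t$, and the Itô isometry then yield

$$\operatorname{var}(m_s^{(k)})=\int_0^1\mathbb E\big[(\mathbb E_tP_t)W(\mathbb E_tP_t)^T\big]_{ss}\,dt.\tag{24}$$

We compare $P_t$ with the matrix obtained by replacing every $D_j$ with $D_k$:

$$P_t=\sum_{a=0}^kD_kT_tD_{k-1}\cdots T_tD_{k-a}I,\qquad\bar P_t:=\sum_{a=0}^k\mathcal L_{t,a}I,\qquad\mathcal L_{t,a}:=D_k(T_tD_k)^a.$$

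Almost surely, both matrices have operator norm at most $(1-\kappa)^{-1}$. On square-integrable random vectors, $\mathcal L_{t,a}$ is self-adjoint and has norm at most $\kappa^a$. It also commutes with multiplication by bounded scalars determined by time $t$. Testing against such scalars shows that $\chi_t:=\mathbb E_t\bar P_t$ is a symmetric matrix.

Since $\frac d{dt}T_t=-W\mathbb E_t$, the product rule gives

$$-\frac d{dt}\mathbb E(\bar P_t)_{ss}=\sum_{a+b\le k-1}\mathbb E\big\langle\mathbb E_t\mathcal L_{t,a}e_s,\;W\mathbb E_t\mathcal L_{t,b}e_s\big\rangle.$$

The same sum over all $0\le a,b\le k$ equals $\mathbb E(\chi_tW\chi_t)_{ss}$. The additional terms total at most $\sum_{a+b\ge k}\kappa^{a+b}\le Ck\kappa^k$ in absolute value. Since $\bar P_1=D_k$, integration yields

$$\Big|\mathbb E(\bar P_0)_{ss}-1+\mathbb E(m_s^{(k)})^2-\int_0^1\mathbb E(\chi_tW\chi_t)_{ss}\,dt\Big|\le Ck\kappa^k.\tag{25}$$

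Let $\gamma_s(t):=\big(\mathbb E\sum_u(P_t-\bar P_t)_{su}^2\big)^{1/2}$. Recall that $\partial_s\widehat m_s=\mathbb E(P_0)_{ss}$. Comparing (24) with (25), we obtain

$$\big|\partial_s\widehat m_s-1+\widehat m_s^2\big|\le Ck\kappa^k+\gamma_s(0)+C\int_0^1\gamma_s(t)\,dt.\tag{26}$$

Now let $g$ depend on $x$ as in the lemma. Each matrix below is built from the $D_j$ and at most $k$ factors $T_t$. Its row $s$ and its column $s$ therefore depend on $x$ only through $N_{2k^2}(s)$. Thus the locality rule applies to (26), and

$$\|X\|_{\tau,F}^2:=\sum_{s,u}\widetilde{\mathbb E}\mathbb EX_{su}^2$$

defines a seminorm on these matrices.

Changing one diagonal factor at a time expresses $P_t-\bar P_t$ as a sum, over $1\le i\le a\le k$, of the terms

$$\mathcal U\,(D_{k-i}-D_k)\,Q,\qquad\text{where }\ \mathcal U=D_kT_t\cdots D_{k-i+1}T_t\ \text{ and }\ Q=(T_tD_k)^{a-i}I.$$

For each fixed $x$, the operator $\mathcal U$ has norm at most $\kappa^i$ on square-integrable random vectors. Moreover, each row of $Q$ almost surely has Euclidean norm at most $\kappa^{a-i}$. Apply the first bound to each column, and then the second to each row. Each application involves a single ball, so the locality rule gives

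$$\|\mathcal U(D_{k-i}-D_k)Q\|_{\tau,F}\le\kappa^i\|(D_{k-i}-D_k)Q\|_{\tau,F}\le\kappa^a\|D_{k-i}-D_k\|_{\tau,F}.$$

By (22),

$$\|D_{k-i}-D_k\|_{\tau,F}\le2\|m^{(k-i)}-m^{(k)}\|_\tau\le C\kappa^{k-i}\sqrt n.$$

Summing over $i$ and $a$ gives $\|P_t-\bar P_t\|_{\tau,F}\le Ck\kappa^k\sqrt n$. By the Cauchy–Schwarz inequality, $\sum_s\widetilde{\mathbb E}\gamma_s(t)\le Ck\kappa^kn$ for every $t$. Combining this with (26) and (23) proves (10). □
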